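# A Phase Transition in Nearest-Neighbor Privacy Auditing of Equal-Size Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic dataset is often released with as many rows as the real one. We ask how close such a release can come to its training records under ϵ-differential privacy, measured by the nearest-neighbor distance sum that Chourasia, Zhao and Javaid use for one-run auditing. For uniformly random records in fixed dimension $d$ and large ϵ, we determine the answer up to a factor $1+o(1)$. Equal size turns out to be a critical point. There the least distance decays as $e^{-\epsilon/\theta}$ with $\theta=d+2-\frac1{d+1}$, whereas the existing bound corresponds to $\theta=d$. We find the leading constant and the scaling function of the transition, and construct a private generator that attains them. For worst-case records we show that $\theta$ becomes $d+2$. The lower bounds rest on a finite-sample audit that counts the synthetic samples that no record uses.

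## 1. Introduction

Chourasia et al. (2025) audit a generator by training it on $m$ uniform points of $[0,1]^d$, drawing $n$ synthetic samples, and summing the distances from the training points to their nearest samples. If this sum $\hat\nu$ is small, the privacy parameter ϵ must be large. Their bound depends smoothly on $n$, and nothing in it distinguishes the usual choice $n=m$.

That choice is nevertheless special. It gives a generator exactly enough samples to copy every record and none to spare for hiding the copies. We therefore ask: *how small can a private generator make $\hat\nu$ when it has about one sample per record?*

**Audit idea.** Take a record that has a nearby sample to itself, and move it far from all samples. The record is now missed and its sample is idle. Differential privacy requires that the new configuration not be much less likely than the old one. Informally, with distances measured in units of the typical spacing between records,

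$$(\text{fraction missed})\times(\text{fraction idle})\times(\text{copying radius})^d\ \gtrsim\ e^{-\epsilon}.$$

When $n=m$, idle samples have a price. The cheapest way to free a fraction $f$ of them is to let the closest pairs of records share a sample, which costs about $f^{1+1/d}$ per record. Balancing this cost against the missed fraction and the copying radius gives the exponent $\theta$.

**Procedure.** Our auditor uses the same single training run and nearest-neighbor search as Chourasia et al. It counts the closely copied records, the missed records and the idle samples, and converts the three counts into a lower confidence bound on ϵ.

**Comparison with existing work.** Theorem 3.1 of Chourasia et al. shows that the normalized distance at $n=m$ is at least of order $e^{-\epsilon/d}$. For $d=1$ this is $e^{-\epsilon}$, while we show that the optimum is asymptotically $2.176\ldots\times e^{-2\epsilon/5}$. In the regime we study, their auditor consequently reports at most $(d/\theta)\epsilon+O(1)$ on *every* ϵ-DP generator.

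On the constructive side, private synthetic data can achieve Wasserstein error of order $(\epsilon m)^{-1/d}$ for $d\ge2$ (Boedihardjo et al., 2022; He et al., 2023). This bounds $\hat\nu/m$, but decays only polynomially in ϵ.

**Relevance.** Large ϵ is where reconstruction audits have their main advantage over membership inference. In that range, a small change in the release size changes what a measured distance proves. So does keeping the audit examples apart from one another.

**Related work.** Steinke et al. (2023) established the validity of one-run audits. Mahloujifar et al. (2024) extended them to $f$-DP, and Keinan et al. (2025) characterized when binary guessing is tight. Amin et al. (2026) audit synthetic data against a holdout set. Min & Shen (2026) study how release size affects the power of a membership test, and Cairney-Leeming et al. (2026) use rate–distortion arguments to locate a transition in reconstruction error. The effect studied here is different, since it arises from records competing for a limited supply of samples.

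The statistic $\hat\nu$ is a $k$-median cost with $k=n$. Fisher & Hochbaum (1980) analyzed this cost for random points without privacy. Gupta et al. (2010) proved private lower bounds using repeated points.

We borrow several ideas. Moving one record and counting in both directions is a form of the switching method (McKay, 1981). Obtaining pure DP from random deletion, dummy records and shuffling appears in Ghazi et al. (2023) and Murakami et al. (2025). Balancing a small noise ball against a rare large error underlies the staircase mechanism (Geng & Viswanath, 2013).

Our contributions are:

1. The asymptotically exact minimum of $\hat\nu$ across the transition at $n=m$.
2. A finite-sample one-run audit that uses idle samples, valid for all $m,n,d$.
3. A matching ϵ-DP generator, based on a stable rule for merging close records.
4. The worst-case exponent $d+2$, with audit examples that attain it.

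## 2. Background

Let $\mathcal X=[0,1]^d$. A generator is a randomized map $\mathcal A:\mathcal X^m\to(\mathbb R^d)^n$. We call its inputs *examples* and its outputs *samples*. As in the theorem of Chourasia et al., the samples may depend on one another.

**Definition 2.1** (Differential Privacy (Dwork et al., 2006))**.** A generator is ϵ-DP if $\Pr[\mathcal A(\mathbf x)\in E]\le e^\epsilon\Pr[\mathcal A(\mathbf x^{i\to y})\in E]$ for all $\mathbf x,i,y$ and measurable $E$. Here $\mathbf x^{i\to y}$ is $\mathbf x$ with its $i$-th example replaced by $y\in\mathcal X$.

Let $\omega$ be the volume of the Euclidean unit ball. Our unit of length is $L=(\omega m)^{-1/d}$, so a ball of radius $uL$ has volume $u^d/m$. For $\mathbf S=\mathcal A(\mathbf X)$, put

$$\hat\nu=\sum_{i=1}^m\operatorname{dist}(X_i,\mathbf S),\qquad \bar\nu=\frac{\hat\nu}{mL},\qquad \tau=\frac{n-m}{m}.$$

In asymptotic statements $d$ is fixed, and implied constants may depend on it. We write $o_P$ for convergence in probability.

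## 3. Auditing Process

Define the constants

$$g=\Gamma\!\left(1+\tfrac1d\right),\qquad a=\frac{d\,2^{1/d}}{d+1},\qquad b=(d+1)g,$$

and the function

$$\Psi(\tau,\epsilon)=\min_{f>0}\left\{a\,(f-\tau)_+^{1+1/d}+\Big(\frac{b\,e^{-\epsilon}}{f}\Big)^{\frac1{d+1}}\right\}.\tag{1}$$

The first term is the cost of making $fm$ samples idle. The second is the cost of privacy once they are available.

**Theorem 3.1** (Main Result)**.** *Let $m\to\infty$, $\epsilon\to\infty$ and $\tau\to0$, with $m\Psi(\tau,\epsilon)\to\infty$. Let $\mathbf X$ be uniform on $\mathcal X^m$.*

*(a) For every sequence of ϵ-DP generators and every $\gamma>0$,*
$$\Pr\big[\bar\nu\le(1-\gamma)\Psi(\tau,\epsilon)\big]\to0.$$

*(b) There are ϵ-DP generators for which $\bar\nu/\Psi(\tau,\epsilon)\to1$ in probability.*

The condition $m\Psi\to\infty$ says that the total cost is much larger than that of missing a single example.

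To see the transition, let

$$\theta=\frac{d^2+3d+1}{d+1},\qquad \tau_*=e^{-\epsilon d/(d^2+3d+1)}.$$

Rescaling $f$ by $\tau_*$ in (1) gives the identity $\Psi(\tau,\epsilon)=e^{-\epsilon/\theta}\,\Psi(\tau/\tau_*,0)$. Hence

$$\Psi(\tau,\epsilon)\sim\begin{cases}a|\tau|^{1+1/d}&\text{if }\tau/\tau_*\to-\infty,\\ C_d\,e^{-\epsilon/\theta}&\text{if }\tau/\tau_*\to0,\\ (b\,e^{-\epsilon}/\tau)^{1/(d+1)}&\text{if }\tau/\tau_*\to+\infty,\end{cases}$$

where

$$C_d=\Psi(0,0)=\frac{\theta}{d}\left[2d^d\,b^{d+1}\Big(\frac d{d+1}\Big)^{(d+1)^2}\right]^{1/(d^2+3d+1)}.$$

Below the window $|\tau|\lesssim\tau_*$, the leading term does not depend on ϵ. Above it, the surplus supplies all the idle samples. Inside it, merging and privacy have costs of the same order.

**Corollary 3.2.** *Let $n=m$, $\epsilon\to\infty$ and $\theta\log m-\epsilon\to\infty$. Every sequence of ϵ-DP generators satisfies*
$$\theta\log(C_d/\bar\nu)\le\epsilon+o_P(1),$$
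*and the generators of Theorem 3.1(b) satisfy this with equality.*

This is Theorem 3.1 at $\tau=0$, after taking logarithms. For comparison, Stirling's formula shows that the auditor of Chourasia et al., at $n=m$ and a fixed significance level, returns the positive part of

$$d\log(1/\bar\nu)+\log(d^de^{-d}/d!)+o(1).$$

By the corollary, this is at most $(d/\theta)\epsilon+O(1)$ with probability tending to one.

**A finite-sample audit.** Corollary 3.2 is asymptotic, but the inequality behind it holds at every size. Fix radii $0<r\le s$. A point is *near* if it is within $s$ of $\mathbf S$, and *far* otherwise. Assign each near example to its nearest sample, breaking ties by sample index. A sample is *idle* if no example is assigned to it. A near example is *solo* if no other example is assigned to its sample. Let

- $H$ be the number of solo examples within $r$ of $\mathbf S$;
- $K$ be the number of idle samples;
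- $U=\sum_i\ell_{\mathbf S}(X_i)$, where $\ell_{\mathbf S}:\mathcal X\to[0,1]$ is any weight, measurable jointly with $\mathbf S$, that vanishes on near points.

**Theorem 3.3** (Exchange Inequality)**.** *Let $\mathcal A$ be ϵ-DP, and let $\mathbf X$ be uniform on a set $\Omega\subseteq\mathcal X^m$ of positive volume. Suppose that for all $\mathbf x\in\Omega$, all $i$ and all $\mathbf S$,*
$$0\le\Lambda(\mathbf S)\le\int_{\mathcal X}\ell_{\mathbf S}(y)\,\mathbf 1\{\mathbf x^{i\to y}\in\Omega\}\,dy.$$
*Then for every integer $k\ge0$,*
$$\mathbb E\,\Pi_k\le e^{k\epsilon},\qquad\text{where}\quad\Pi_k=\prod_{j=1}^k\frac{\Lambda\cdot(H-j+1)_+}{\omega r^d\,(U+j)(K+j)}.$$

Algorithm 1 takes $\Omega=\mathcal X^m$ and lets $\ell_{\mathbf S}$ be the indicator of being far. By Markov's inequality, its output exceeds ϵ with probability at most $\beta$.

> **Algorithm 1** ϵ-DP auditor using idle samples
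>
> **Require:** generator $\mathcal A$; radii $r\le s$, order $k\ge1$ and level $\beta$, all fixed in advance.
>
> 1. Draw $\mathbf X$ uniformly from $\mathcal X^m$, and draw $\mathbf S\leftarrow\mathcal A(\mathbf X)$.
> 2. Compute $H$, $K$ and the number $U$ of far examples.
> 3. Set $\Lambda\leftarrow(1-n\omega s^d)_+$.
> 4. **Return** $\epsilon_{\rm lower}\leftarrow\max\{0,\frac1k\log(\beta\,\Pi_k)\}$.

**An optimal generator.** Algorithm 2 proves Theorem 3.1(b). Its parameters are given in Appendix A. The delicate step is the second. It must merge the closest pairs while ensuring, on *every* dataset, that one more example cannot set off a chain of changes.

> **Algorithm 2** Private generator with merging
>
> **Require:** a partition of $\mathcal X$ into $N$ equal cubic cells; parameters $q,\eta,j^*$; densities $\kappa_x$ supported on the cell of $x$.
>
> 1. **Erase** each example independently with probability $q$. Call the others *survivors*.
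> 2. **Rank.** In each cell, put the survivor of lowest index in a *first slot* and the next survivor in a *second slot*, whenever these survivors exist. List all first slots. Then list the second slots by decreasing diameter of the cell's set of survivors. Break ties by a fixed order of the cells.
> 3. **Cut.** Draw $J\in\{0,\dots,j^*\}$ with $\Pr[J=j]\propto(1+\eta)^j$. Keep the examples in the first $J$ slots, or in all slots if there are fewer.
> 4. **Blur** each kept example $x$ into an independent sample from $\kappa_x$.
> 5. **Pad** to $n$ samples with decoys. Each decoy picks a cell with probability proportional to one plus the number of earlier decoys there, and is uniform in that cell.
> 6. **Return** the samples in uniformly random order.

**Separated audit examples.** Algorithm 2 exploits close pairs, and an auditor can withhold them. Partition $\mathcal X$ into cubes of side $h=1/\lceil(4m)^{1/d}\rceil$, and call the concentric cube of side $h/2$ the *core* of a cell. To draw *separated examples*, sample $m$ cores without replacement and take a uniform point in each.

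**Theorem 3.4.** *Let $n=m$ and $\xi=e^{-\epsilon/(d+2)}$, with $\epsilon\to\infty$ and $m\xi\to\infty$. There are constants $c,C>0$, depending only on $d$, such that for large $m$:*

*(a) On separated examples, every ϵ-DP generator has $\Pr[\bar\nu\le c\xi]\le e^{-cm\xi}$.*

*(b) Some ϵ-DP generator has $\mathbb E\bar\nu\le C\xi$ on every dataset in $\mathcal X^m$.*

Separation therefore raises the coefficient of $\log(1/\bar\nu)$ in the certified bound from $d+2-\frac1{d+1}$ to $d+2$. No distribution of audit examples raises it further.

## 4. Numerical Examples

The numbers in this section are evaluations of the formulas. No models were trained.

**Toy example.** Let $m=n=100$, $d=60$ and $\beta=0.05$. Suppose the auditor has chosen $k=2$ and $s=r$, with $v=\omega r^d\le10^{-5}$. Suppose also that every example turns out to be solo, at distance exactly $r$ from its sample. Then $H=100$ and $U=K=0$. Algorithm 1 returns $\log(1/v)+2.41$, while the auditor of Chourasia et al. returns $\log(1/v)-7.55$. This gain depends on a good advance choice of $r$, and we do not claim it for every generator.

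**Asymptotic constants.** Table 1 lists the values in low dimensions.

*Table 1. The critical point. The last column is the largest asymptotic fraction of ϵ that the earlier auditor can report in the regime of Corollary 3.2.*

| $d$ | Least $\bar\nu$, uniform examples | Window $\tau_*$ | Worst-case order | $d/\theta$ |
|---|---|---|---|---|
| 1 | $2.18\,e^{-2\epsilon/5}$ | $e^{-\epsilon/5}$ | $e^{-\epsilon/3}$ | 0.40 |
| 2 | $2.08\,e^{-3\epsilon/11}$ | $e^{-2\epsilon/11}$ | $e^{-\epsilon/4}$ | 0.55 |
| 3 | $2.00\,e^{-4\epsilon/19}$ | $e^{-3\epsilon/19}$ | $e^{-\epsilon/5}$ | 0.63 |

## 5. Conclusion and Future Work

A private generator needs idle samples to hide its copies, and at equal size it must create them by merging or missing records. Accounting for this cost determines the least nearest-neighbor distance, including its leading constant. It also shows that independent uniform examples do not give the best exponent for an equal-size audit.

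**Future work.** Our sharp asymptotics require fixed $d$, large ϵ and $n/m\to1$. We leave open the case of growing dimension and the exact constant at a fixed ratio $n/m>1$.

## A. Deferred Proofs

**Proof of Theorem 3.3.** Since $\Pi_0=1$, it suffices to show $\mathbb E\Pi_k\le e^\epsilon\,\mathbb E\Pi_{k-1}$. Write $v=\omega r^d$, and let $\mathcal H(\mathbf x,\mathbf S)$ be the set of indices counted by $H$. Define

$$F_i(\mathbf x,\mathbf S)=\frac{\ell_{\mathbf S}(x_i)\,\Pi_{k-1}(\mathbf x,\mathbf S)}{v\,U(\mathbf x,\mathbf S)\,K(\mathbf x,\mathbf S)},$$

with $F_i=0$ when the denominator vanishes.

Suppose $i\in\mathcal H(\mathbf x,\mathbf S)$ and $\ell_{\mathbf S}(y)>0$. Moving $x_i$ to $y$ makes its sample idle and changes no other assignment. The new statistics therefore satisfy $H'=H-1$, $K'=K+1$ and $0<U'\le U+1$. Thus

$$F_i(\mathbf x^{i\to y},\mathbf S)\ge\frac{\ell_{\mathbf S}(y)}{v(U+1)(K+1)}\prod_{j=2}^k\frac{\Lambda\,(H-j+1)_+}{v(U+j)(K+j)}.$$

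Integrating over $y$ and summing over the $H$ choices of $i$ gives, for $\mathbf x\in\Omega$,

$$\Pi_k(\mathbf x,\mathbf S)\le\sum_{i=1}^m\int\mathbf 1\{i\in\mathcal H(\mathbf x,\mathbf S)\}\,\mathbf 1\{\mathbf x^{i\to y}\in\Omega\}\,F_i(\mathbf x^{i\to y},\mathbf S)\,dy.$$

Take the expectation over $\mathbf S\sim\mathcal A(\mathbf x)$. For each $i$ and $y$, privacy lets us replace this law by that of $\mathcal A(\mathbf x^{i\to y})$ at the cost of a factor $e^\epsilon$. Now average over $\mathbf x\in\Omega$ and interchange the integration variables $x_i$ and $y$. After dropping the constraint that the original tuple lies in $\Omega$, we obtain

$$\mathbb E\Pi_k\le e^\epsilon\,\mathbb E\sum_iF_i(\mathbf X,\mathbf S)\operatorname{vol}\{y:i\in\mathcal H(\mathbf X^{i\to y},\mathbf S)\}.$$

If $F_i>0$, then $X_i$ is far and is assigned to no sample. Any $y$ in the last set must then lie within $r$ of a sample that is idle for $\mathbf X$, so the volume is at most $Kv$. Since $\sum_i\ell_{\mathbf S}(X_i)=U$, the sum is at most $\Pi_{k-1}$. □

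In the regime of Theorem 3.1 we have $\Psi\to0$, as the choice $f=|\tau|+e^{-\epsilon/2}$ shows. We use the scales

$$t=\Psi^{1/(d+1)},\qquad\varphi=t^d,\qquad\sigma=t^{3/4}.$$

Thus $\Psi=\varphi t$ and $m\varphi\to\infty$. Let $Z(u)$ count the pairs of examples at distance at most $uL$ on the torus $\mathbb R^d/\mathbb Z^d$. These include all pairs at Euclidean distance at most $uL$.

**Lemma A.1.** *For uniform $\mathbf X$ and every fixed $M>0$:*

1. $\sup_{0\le u\le Mt}|Z(u)/m-u^d/2|=o_P(\varphi)$.
2. *The number of examples with at least one other example within $2\sigma L$ is $o_P(m)$. The number with at least two is $o_P(m\varphi)$.*
3. $\int_{\mathcal X}\min\{M,\operatorname{dist}(y,\mathbf X)/L\}\,dy\ge\int_0^Me^{-u^d}du-o_P(1)$.

*Proof.* (1) On the torus the pair indicators are pairwise independent, each with mean $u^d/m$. So $Z(u)$ has mean $(m-1)u^d/2$ and variance at most its mean. Chebyshev's inequality gives the claim for each fixed value of $u/t$, and monotonicity makes it uniform.

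(2) The expected fractions are at most $(2\sigma)^d=o(1)$ and $(2\sigma)^{2d}=o(\varphi)$.

(3) The integral has mean at least $\int_0^M(1-u^d/m)^m\,du$. Replacing one example changes it by at most $2M^{d+1}/m$, so its variance is $O(1/m)$ by the Efron–Stein inequality. □

**Proof of Theorem 3.1(a).** We may assume $\gamma<1$. Since $\int_0^\infty e^{-u^d}du=g$, we can fix $M\ge3$ with $\int_0^Me^{-u^d}du>(1-\gamma/2)g$. Apply Theorem 3.3 with $\Omega=\mathcal X^m$, $s=\sigma L$, $k=\lceil\sqrt{m\Psi}\rceil$, and

$$\ell_{\mathbf S}(y)=\min\Big\{1,\frac{\operatorname{dist}(y,\mathbf S)}{ML}\Big\}\mathbf 1\{y\text{ is far}\},\qquad\Lambda=\int_{\mathcal X}\ell_{\mathbf S}.$$

Let $H(u)$ be the value of $H$ at $r=uL$, and put $u_j=j\Psi/k$ for $1\le j\le3k$. For large $m$, all $u_j\le\sigma$. By Markov's inequality and a union bound, with probability at least $1-3ke^{-\sqrt k}\to1$,

$$\Lambda\,(H(u_j)-k)\le e^{\epsilon+1/\sqrt k}\,\frac{u_j^d}{m}(U+k)(K+k)\quad\text{for all }j.\tag{2}$$

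Work on an event of probability tending to one on which (2) holds and Lemma A.1 holds with deterministic error terms. We may suppose $\bar\nu\le\Psi$, since otherwise there is nothing to prove. Split $\bar\nu=\bar\nu_{\rm shared}+\bar\nu_{\rm far}+\bar\nu_{\rm solo}$, where *shared* means near but not solo.

*Shared examples.* Put $f=(K+k)/m$ and $z=f-\tau$. Since $K\ge n-m$, we have $z>0$. At most $m\Psi/\sigma=o(m\varphi)$ examples are far. By Lemma A.1(2), only $o(m\varphi)$ examples are assigned to samples with three or more examples.

Let $D$ be the number of samples with exactly two examples. At least $m-D-o(m\varphi)$ samples are not idle, and hence $D/m\ge z-o(\varphi)$. Two examples that share a sample together pay at least their mutual distance. At least $D-Z(u)$ of these pairs are more than $uL$ apart, so

$$\bar\nu_{\rm shared}\ge\int_0^{3t}\frac{(D-Z(u))_+}{m}\,du\ge\int_0^{3t}\Big(z-\frac{u^d}2\Big)_+du-o(\Psi).$$

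If $z>(3t)^d/2$, the last integral is at least $\frac{d}{2(d+1)}(3t)^{d+1}\ge\frac94\Psi$, contradicting $\bar\nu\le\Psi$. Therefore $z\le(3t)^d/2$. It follows that $f=o(1)$ and

$$\bar\nu_{\rm shared}\ge az^{1+1/d}-o(\Psi).\tag{3}$$

*Far examples.* Put $w=M(U+k)/m$. By the definition of the weight,

$$\bar\nu_{\rm far}\ge MU/m=w-o(\Psi).\tag{4}$$

We also need a lower bound on $\Lambda$. The balls of radius $ML$ around idle samples have total volume at most $fM^d=o(1)$. Every other sample is within $\sigma L$ of an example. So outside these balls,

$$M\ell_{\mathbf S}(y)\ge\min\{M,\operatorname{dist}(y,\mathbf X)/L\}-2\sigma.$$

By Lemma A.1(3) and the choice of $M$, we get $M\Lambda\ge(1-\gamma/2)\,g\,e^{1/\sqrt k}$ for large $m$.

*Solo examples.* Define $\rho$ by $\rho^d=(1-\gamma/2)\,g\,e^{-\epsilon}/(wf)$. Then (2) gives $H(u_j)/m\le(u_j/\rho)^d+k/m$. Since $o(m)$ examples are far, Lemma A.1(2) shows that $m-o(m)$ are solo. Integrating the tail of their distances,

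$$\bar\nu_{\rm solo}\ge\frac\Psi k\sum_{j=1}^{3k}\big(1-(u_j/\rho)^d\big)_+-o(\Psi)\ge\int_0^{3\Psi}\big(1-(u/\rho)^d\big)_+du-o(\Psi).$$

The second step uses that the integrand is monotone with values in $[0,1]$. If $\rho>3\Psi$, the integral is at least $\frac32\Psi$, again a contradiction. Hence

$$\bar\nu_{\rm solo}\ge\tfrac d{d+1}\rho-o(\Psi).\tag{5}$$

The weighted AM–GM inequality gives

$$w+\frac d{d+1}\rho\ge\big((d+1)w\rho^d\big)^{\frac1{d+1}}\ge(1-\gamma/2)\Big(\frac{be^{-\epsilon}}f\Big)^{\frac1{d+1}}.$$

Adding (3)–(5) and using (1) yields $\bar\nu\ge(1-\gamma/2-o(1))\Psi$. □

We turn to the generator. Let $T_j(Y)$ be the set of at most $j$ examples kept when the survivors are $Y$ and $J=j$. Examples carry their indices, so coincident points remain distinct. Call a selection rule *stable* if, whenever $Y'$ is $Y$ with one more example, one of the following holds for each $j$:

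- **(S1)** $T_j(Y')$ is $T_j(Y)$ with at most one example replaced by another in the same cell.
- **(S2)** $j\ge1$, and $T_j(Y')$ is $T_{j-1}(Y)$ with one example added.

**Lemma A.2.** *The selection rule of Algorithm 2 is stable.*

*Proof.* Let the new example lie in cell $Q$. Let $\chi$ be the first slot of $Q$ if $Q$ had no survivor, and its second slot otherwise. Adding a point cannot decrease a diameter, so $\chi$ is either new or moves weakly toward the front of the list. The other slots keep their relative order. The new set of the first $j$ slots is therefore either the old one, or the old first $j-1$ slots together with $\chi$.

First slots precede second slots. So a cell with $p$ selected slots contributes its $p$ survivors of lowest index.

In the first case, $p$ is unchanged in every cell. The $p$ lowest survivors of $Q$ change by at most one replacement, which gives (S1). In the second case, we compare the old $p-1$ lowest survivors of $Q$ with the new $p$ lowest. The former are contained in the latter, which gives (S2). □

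**Lemma A.3.** *Run Algorithm 2 with any stable rule and $0\le j^*<n$. Suppose that $\kappa_x\le1/v$, and that $\kappa_x\le R\kappa_{x'}$ whenever $x,x'$ share a cell, where $R\ge1$. Put*
$$B=R+(1+\eta)\frac{1+n/N}{(n-j^*)v}.$$
*If $q=Be^{-\epsilon}\le1$, the generator is ϵ-DP.*

*Proof.* Let $n_Q(\mathbf y)$ count the entries of $\mathbf y$ in cell $Q$. A list of $p$ decoys has the symmetric density

$$\pi_p(\mathbf y)=\frac{N^p\prod_Qn_Q(\mathbf y)!}{N(N+1)\cdots(N+p-1)}.$$

If $\mathbf y$ has length $p+1$ and $y_i\in Q$, then

$$\pi_p(\mathbf y_{-i})=\frac{1+p/N}{n_Q(\mathbf y)}\,\pi_{p+1}(\mathbf y).$$

Shuffle $p$ decoys together with one sample from $\kappa_x$, where $x\in Q$. The result has density

$$\frac1{p+1}\sum_{i=1}^{p+1}\kappa_x(y_i)\,\pi_p(\mathbf y_{-i})\le\frac{1+p/N}{(p+1)v}\,\pi_{p+1}(\mathbf y),\tag{6}$$

because at most $n_Q(\mathbf y)$ terms are nonzero.

Let $P_T$ be the output law when the kept set is $T$. Inequalities between measures are preserved when we append further independent samples and shuffle. There are always between $n-j^*$ and $n$ decoys. So in case (S2), inequality (6) gives

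$$P_{T_j(Y')}\le\frac{1+n/N}{(n-j^*)v}\,P_{T_{j-1}(Y)}.$$

In case (S1) we have $P_{T_j(Y')}\le R\,P_{T_j(Y)}$. Average over $J$, using $\Pr[J=j]=(1+\eta)\Pr[J=j-1]$. The output law given survivors $Y'$ is then at most $B$ times the output law given $Y$.

Finally, fix all examples except the $i$-th, and let $P^-$ be the output law given that example $i$ is erased. This law does not depend on $x_i$. For every value of $x_i$, the law of $\mathcal A(\mathbf x)$ lies between $qP^-$ and $BP^-$. Since $B/q=e^\epsilon$, the claim follows. □

**Proof of Theorem 3.1(b).** *Parameters.* Let $f$ minimize (1), and put $z=f-\tau$ and $\rho=(be^{-\epsilon}/f)^{1/(d+1)}$. The objective is strictly decreasing for $f\le\tau$, so $z\ge0$ and

$$\Psi=az^{1+1/d}+\rho.$$

In particular $z=O(\varphi)$, $f\to0$ and $\rho\le\Psi$. Set

$$W=(f+\varphi)^{-\frac1{4d}},\quad h=\frac1{\lceil1/(WtL)\rceil},\quad\alpha=\varphi\sqrt f,\quad\eta=\frac1{\sqrt{m\Psi}},\quad j^*=n-\lceil fm\rceil.$$

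Use $N=h^{-d}$ cells of side $h$, and let $\mu=m/N$. Then $W\to\infty$, $h/L\sim Wt\le t^{3/4}\to0$, $\rho L/h\to0$, and $\mu=O(W^d\varphi)\to0$. We will also use

$$W\sqrt f\le W^d\sqrt f\le f^{1/4},\qquad W^{2d+1}\varphi\le\varphi^{1/4}.\tag{7}$$

Let $x^\circ$ be the point nearest to $x$ whose ball of radius $\rho L$ fits in the closed cell of $x$. Let $\kappa_x$ be uniform on this ball with probability $1-\alpha$, and uniform on the cell otherwise.

*Privacy.* On the cell of $x$ we have $\alpha N\le\kappa_x\le1/v$, where $v=\rho^d/m$. So Lemma A.3 applies with $R=\mu/(\alpha\rho^d)$. By (7), $Rf\rho^d=O(W^d\sqrt f)=o(1)$. Choose $q=Be^{-\epsilon}$. Then

$$q\le(1+o(1))\frac{e^{-\epsilon}}{f\rho^d}=(1+o(1))\frac\rho b\to0,\tag{8}$$

and the generator is ϵ-DP for large $m$.

*Only close pairs are cut.* Fix $\delta\in(0,1)$ and let $u_*=(2(z+\delta\varphi))^{1/d}=O(t)$. Call a pair counted by $Z(u_*)$ *good* if both members survive, they are the only two examples in one cell, and their Euclidean distance is at most $u_*L$.

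Given that a pair is counted, its first member is still uniform. The pair can fail to be good only if that member is within $u_*L$ of its cell boundary, a third example enters the cell, or a member is erased. This has probability at most $2du_*L/h+\mu+2q=o(1)$. By Lemma A.1(1) and Markov's inequality, there are $m(z+\delta\varphi)-o_P(m\varphi)$ good pairs.

There are at most $m$ slots, so at most $mz+1+(j^*-J)$ are cut. Moreover, $\mathbb E(j^*-J)\le1/\eta=o(m\varphi)$. Hence the event $G$ that the good pairs outnumber the cut slots has probability tending to one. On $G$, only second slots of diameter at most $u_*L$ are cut. In particular, every cell with a survivor contains a sample.

*Cost.* We bound the contributions to $\mathbb E[\bar\nu\mathbf 1_G]$. Note that $G$ is determined before the blurring step.

1. **Survivors in cells with at least three examples.** An example lies in such a cell with probability at most $\mu^2$, and then pays at most $\sqrt d\,h$. By (7), the contribution is $O(\mu^2Wt)=O(W^{2d+1}\varphi\Psi)=o(\Psi)$.

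2. **Merging.** Link each remaining survivor to itself if it is kept, and otherwise to the kept example in its cell. The total length of the links is at most the sum of the distances of the pairs counted by $Z(u_*)$. This contributes at most
$$\frac{u_*^d}2\cdot\frac d{d+1}u_*=a(z+\delta\varphi)^{1+1/d}\le az^{1+1/d}+O(\delta)\Psi.$$

3. **Blurring.** Each of these survivors also pays the distance from its linked example $x$ to the sample drawn from $\kappa_x$. The mean of this distance is at most
$$\|x-x^\circ\|+\tfrac d{d+1}\rho L+\alpha\sqrt d\,h.$$
The first term is at most $\sqrt d\,\rho L$. It is nonzero for an expected fraction $O(\rho L/h)=o(1)$ of the examples, each of which is used at most twice. Also $\alpha h/L=O(W\sqrt f\,\Psi)=o(\Psi)$. The contribution is at most $\frac d{d+1}\rho+o(\Psi)$.

4. **Erased examples.** An erased example at $x$ pays at most $\sqrt d\,h$ plus its distance to the nearest survivor. Define that distance to be $\sqrt d$ if there is no survivor. For $uL<\sqrt d$, it exceeds $uL$ with probability
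$$\big(1-(1-q)\operatorname{vol}\{y\in\mathcal X:\|y-x\|\le uL\}\big)^{m-1}.$$
This tends to $e^{-u^d}$ for interior $x$. The volume is always at least $(uL/\sqrt d)^d$, so the probability is at most $e^{-cu^d}$ for some $c=c(d)>0$. By dominated convergence and (8), the contribution is at most $q(g+o(1))\le\frac{\rho}{d+1}+o(\Psi)$.

Adding the four parts gives $\mathbb E[\bar\nu\mathbf 1_G]\le(1+O(\delta)+o(1))\Psi$.

Put $V=\bar\nu\mathbf 1_G/\Psi$. Part (a) implies $\mathbb E(1-V)_+\to0$, so $\mathbb E(V-1)_+\le O(\delta)+o(1)$. For every $\gamma>0$ it follows that

$$\Pr[\bar\nu>(1+\gamma)\Psi]\le O(\delta/\gamma)+o(1).$$

The generator does not depend on $\delta$, so we may let $\delta\to0$. Together with part (a), this proves convergence in probability. □

**Proof of Theorem 3.4.** (a) Separated examples are uniform on the set $\Omega$ of tuples lying in distinct cores. The grid has $N\ge4m$ cells, of side $h=\Theta(L)$.

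Take $s=h/5$, and let $\ell_{\mathbf S}$ be the indicator of being far. Distinct cores are more than $2s$ apart, so every near example is solo and $K=U$. At least $N-2m\ge N/2$ cells contain neither an example nor a sample, and all points of their cores are far. Thus Theorem 3.3 applies with $\Lambda=2^{-d-1}$.

For a constant $c_0\le1/20$, put $r=4c_0\xi h$ and $k=\lfloor5c_0m\xi\rfloor\le m/4$. If $\hat\nu\le c_0m\xi h$, then $H\ge3m/4$ and $U=K\le5c_0m\xi$. Each factor of $\Pi_k$ is then at least

$$\frac{2^{-d-1}(m/2)}{\omega(4c_0\xi)^dN^{-1}(10c_0m\xi)^2}\ge\frac{e^\epsilon}{100\cdot8^d\,\omega\,c_0^{d+2}}\ge2e^\epsilon,$$

provided $c_0$ is small enough. By Markov's inequality, this event has probability at most $2^{-k}$.

(b) Modify Algorithm 2 as follows. Use cells of side $h=1/\lceil m^{1/d}/\xi\rceil$, and let $\kappa_x$ be uniform on the cell of $x$. Take $\eta=1$ and $j^*=m-\lceil\xi m\rceil$. Keep the first $J$ survivors in an independent, uniformly random order of the indices.

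For each fixed order this rule is stable. Lemma A.3 applies with $R=1$ and $v=1/N$, giving $B=O(N/(\xi m))=O(\xi^{-d-1})$. So $q=Be^{-\epsilon}=O(\xi)$ ensures ϵ-DP, and mixing over orders preserves it.

Fix any dataset, and let $p=\min\{|Y|,J\}$ be the number of kept examples. Given $p$, the kept set is a uniform $p$-subset.

Among any $p+1\ge2$ points of $\mathcal X$, the mean nearest-neighbor distance is $O((p+1)^{-1/d})$. Indeed, the open balls whose radii are half these distances are disjoint and lie in a bounded region, and Jensen's inequality applies. By symmetry, the same bound holds for the expected distance from a random unkept example to the kept set. When $p=0$, we use the bound $\sqrt d$ on the distance to $\mathbf S$. Blurring adds at most $\sqrt d\,h$ per example, so

$$\mathbb E[\bar\nu\mid p]=O\Big(\xi+\frac{m-p}m\Big(\frac m{p+1}\Big)^{1/d}\Big)=O\Big(\xi+\frac{m-|Y|}{|Y|+1}+\frac{m-J}{J+1}\Big).$$

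Since $|Y|\sim\mathrm{Bin}(m,1-q)$,

$$\mathbb E\frac{m-|Y|}{|Y|+1}=\sum_{i=0}^{m-1}\binom m{i+1}(1-q)^iq^{m-i}\le\frac q{1-q}=O(\xi).$$

Finally, $I=j^*-J$ satisfies $\Pr[I=i]\le2^{-i}$ and $(J+1)(I+1)\ge j^*+1\ge m/2$. Therefore

$$\mathbb E\frac{m-J}{J+1}\le\frac2m\,\mathbb E\big[(\xi m+1+I)(I+1)\big]=O(\xi).\qquad\square$$
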